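# Performative Stability by Comparing Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, deploying a model changes the data on which it is later retrained. Mofakhami, Mitliagkas and Gidel analyzed repeated risk minimization when the loss is strongly convex in the predictions and the distribution map is Lipschitz in $\chi^2$ divergence. They obtained linear convergence to a stable classifier on convex function classes, and to a neighborhood of one on non-convex classes with squared loss. We give a shorter proof of both statements. It rests on one lemma, which compares the risks of two minimizers and needs no first-order optimality condition. The convex case follows with the original constant. The non-convex case follows from one triangle inequality, with half the original contraction factor and a smaller error term.

## 1 INTRODUCTION

A lender that deploys a credit score changes how applicants behave, and so changes the data used to fit the next score. Perdomo et al. (2020) formalized this feedback as *performative prediction* and gave conditions under which retraining converges. One of those conditions is strong convexity in the model's parameters, which neural networks lack.

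Mofakhami, Mitliagkas and Gidel (2023), henceforth MMG, moved the analysis from parameters to prediction functions. The squared loss, for example, is strongly convex in the prediction however that prediction is computed. Their main theorem covers convex function classes, as well as non-convex classes that approximate conditional means well.

This paper gives a simpler proof of that theorem. Take two risk minimizers, each fitted to its own distribution. On its own distribution, each beats the other by a margin quadratic in their distance, whereas their losses differ by an amount at most linear in that distance. So if the distributions are close, the minimizers must be close too.

### 1.1 Background

Let $\gamma$ be the strong convexity constant, $M$ the gradient bound, $\epsilon$ the sensitivity, and $C,c$ the norm ratio constants, all defined in Section 2.1. Put

$$\rho=\frac{\sqrt{C\epsilon}\,M}{\gamma}.$$

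Part (a) of MMG's Theorem 2 says that retraining over a convex class is a $\rho$-Lipschitz map, and deduces linear convergence for $\rho<1$. Their proof derives first-order optimality conditions in function space by differentiating under the integral sign, and then transfers them between distributions.

Part (b) concerns squared loss on a class with approximation error $\kappa$. It says that the iterates $f_t$ and the stable classifier $f^*$ over all measurable functions satisfy

$$\|f_{t+1}-f^*\|\le 2\rho\,\|f_t-f^*\|+\Big(3\rho+\frac{2C}{\gamma c}+\sqrt{\frac Cc}\Big)\kappa. \tag{1}$$

Their proof repeats the transfer argument and establishes an approximate first-order condition. From this it derives an approximate contraction on the non-convex class, and it reaches $f^*$ through an auxiliary predictor.

### 1.2 Our contributions

**Theorem 1 (Informal).** *Under MMG's assumptions, if $\rho<1$, repeated risk minimization converges at rate $\rho^t$ on a convex class. With squared loss on a non-convex class, it approaches a neighborhood of $f^*$ of radius $\sqrt{C/c}\,\kappa/(1-\rho)$ at the same rate.*

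The proof is simpler in two ways.

- **No risk is differentiated.** Comparing risk values replaces both the exact and the approximate first-order conditions. One change of measure serves both parts.
- **No contraction is proved on the non-convex class.** Each iterate is a projection of a conditional mean, and the conditional mean map already contracts. This removes the approximate contraction, the auxiliary predictor, and the assumption that $f^*$ itself can be approximated.

MMG use two conventions tacitly: the class is closed when a stable classifier is asserted to exist, and the distributional assumptions extend to measurable predictors in part (b). We make both explicit. Proposition 1 shows that the original statement is false without them.

### 1.3 Related work

The theorem and its framework are due to MMG, whose argument adapts that of Perdomo et al. (2020). The closest later work is by Khorsandi et al. (2025). They measure sensitivity in a model-dependent norm, which removes $C$ from the rate, and they prove a matching lower bound. Their convergence theorem assumes a convex compact class and obtains existence from Schauder's theorem, so it does not cover part (b). Hardt (2026) studies squared-loss retraining through the conditional mean map, with a focus on responses that are affine in the deployed predictor.

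Our ingredients are classical. Bounding the distance between minimizers by quadratic growth and a Lipschitz difference of objectives is standard in perturbation analysis (Bonnans and Shapiro, 2000) and in algorithmic stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). Raginsky and Recht (2026) give a recent account. The $\chi^2$ form of Cauchy–Schwarz underlies the bound of Chapman and Robbins (1951), and MMG use it too.

The decomposition we use for part (b) also appears inside MMG's proof, where it is applied only to the auxiliary predictor. We observe that it applies directly to every iterate, which makes the rest of that argument unnecessary. We assume none of their lemmas.

## 2 FRAMEWORK AND MAIN RESULTS

Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ be a class of measurable predictors with values in $\mathbb R^d$. Parameters play no role, so we omit them. Deploying $f$ induces a distribution $\mathcal D(f)$ on pairs $(x,y)$.

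We write $|\cdot|$ for the Euclidean norm and $\|g\|_P^2=\mathbb E_P|g|^2$. The norm $\|g\|$ without a subscript uses the base distribution. Equality and uniqueness of predictors are understood up to distance zero in this norm. For distributions $P,Q$ with densities $p,q$ relative to a common measure,

$$\chi^2(Q,P)=\int\frac{(q-p)^2}{p},$$

with value $+\infty$ unless $Q\ll P$.

**Definition 2.1 (Risk).** Put $\ell_f(x,y)=\ell(f(x),y)$ and $R_P(f)=\mathbb E_P\,\ell_f$.

**Definition 2.2 (Stability).** A member $f$ of a class is *stable* over that class if it minimizes $R_{\mathcal D(f)}$ there.

**Definition 2.3 (RRM).** *Repeated risk minimization* starts from $f_0\in\mathcal F$ and sets $f_{t+1}=G(f_t)$, where $G(f)$ is any minimizer of $R_{\mathcal D(f)}$ over $\mathcal F$.

As in MMG, this definition presupposes that risks on $\mathcal F$ are finite and that the minima are attained.

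### 2.1 Assumptions

The following are imposed for all $f,f',h\in\mathcal F$. We abbreviate $\nabla\ell_f(x,y)=\nabla_{\hat y}\ell(f(x),y)$.

**Assumption 1 (A1) [Sensitivity].**
$$\chi^2(\mathcal D(f'),\mathcal D(f))\le\epsilon\|f-f'\|^2.$$

**Assumption 2 (A2, A2′) [Bounded norm ratio].** For constants $C,c>0$,
$$\|f-f'\|^2\le C\|f-f'\|_{\mathcal D(h)}^2, \tag{A2}$$
$$c\|f-f'\|_{\mathcal D(h)}^2\le\|f-f'\|^2. \tag{A2′}$$

**Assumption 3 (A3) [Strong convexity in the prediction].** For some $\gamma>0$, at every $(x,y)$,
$$\ell_{f'}\ge\ell_f+\langle\nabla\ell_f,f'-f\rangle+\tfrac\gamma2|f'-f|^2.$$

**Assumption 4 (A4) [Bounded gradient].** At every $(x,y)$, $|\nabla\ell_f|\le M$.

Adding (A3) to its mirror image and using (A4) gives $|f-f'|\le2M/\gamma$. Hence all distances within $\mathcal F$ are finite.

For squared loss, let $\mathcal Y\subseteq\mathbb R^d$ be a closed convex set containing the labels and predictions, possibly $\mathbb R^d$ itself. Let $\mathcal M$ be the class of all measurable predictors with values in $\mathcal Y$. In part (b), MMG use (A1), (A2) and (A2′) for members of $\mathcal M$, and so do we. We need (A4) only on $\mathcal F$.

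The next proposition justifies the two conventions. It is not used in the convergence proof.

**Proposition 1.** *(i) A convex class that is not closed can satisfy all the assumptions with $\rho<1$ and contain no stable classifier. (ii) If the norm ratio conditions hold only on $\mathcal F$, then (1) can fail.*

*Proof.* Both examples use squared loss and constant predictors, so $\gamma=C=c=1$ on $\mathcal F$.

(i) Let $\mathcal F$ consist of the constants $a\in(0,1)$. Under $\mathcal D(a)$, let $X$ have a fixed law, and let $Y\in\{-1,1\}$ be independent of $X$ with mean $a/4$. Then $M=2$ and
$$\chi^2(\mathcal D(a'),\mathcal D(a))=\frac{(a-a')^2}{16-a^2}\le\frac{(a-a')^2}{15}.$$
Thus $\rho=2/\sqrt{15}<1$, but $G(a)=a/4$ has no fixed point in $(0,1)$.

(ii) Let $X=Y\in\{0,1\}$ equal $1$ with probability $1/100$ under the base distribution, and with probability $1/2$ under every $\mathcal D(f)$. Let $\mathcal F$ consist of the constants in $[0,1]$. Then $\epsilon=0$ and $f^*(x)=x$, and the zero predictor shows that $\kappa=1/10$ is admissible. Every update returns $1/2$, so (1) would read $1/2\le3/10$. ∎

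### 2.2 Convergence of RRM

**Theorem 2.** *Assume (A1), (A2), (A3) and (A4), and let $\rho=\sqrt{C\epsilon}\,M/\gamma$.*

*(a) If $\mathcal F$ is convex, then*
$$\|G(f)-G(f')\|\le\rho\|f-f'\|\qquad(f,f'\in\mathcal F). \tag{2}$$
*If $\rho<1$, there is a function $f_{\rm PS}$ in the closure of $\mathcal F$ such that every run of RRM satisfies*
$$\|f_t-f_{\rm PS}\|\le\rho^t\|f_0-f_{\rm PS}\|.$$
*If $\mathcal F$ is closed, or if it contains any stable classifier, then $f_{\rm PS}$ is its unique stable classifier.*

*(b) Let $\mathcal F$ be arbitrary and $\ell(\hat y,y)=\frac12|\hat y-y|^2$, with $\gamma=1$. Assume (A1), (A2) and (A2′) on $\mathcal M$. Suppose that for each $f\in\mathcal F$, the conditional mean*
$$T(f)(x)=\mathbb E_{\mathcal D(f)}[Y\mid X=x]$$
*satisfies $\|g-T(f)\|\le\kappa$ for some $g\in\mathcal F$. Then every classifier $f^*$ that is stable over $\mathcal M$ satisfies*
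$$\|f_{t+1}-f^*\|\le\rho\|f_t-f^*\|+\sqrt{C/c}\,\kappa. \tag{3}$$
*If $\rho<1$, exactly one such $f^*$ exists, and*
$$\|f_t-f^*\|\le\rho^t\|f_0-f^*\|+\frac{\sqrt{C/c}}{1-\rho}\,\kappa.$$

Inequality (3) implies (1) term by term, and it extends the convergence guarantee from $\rho<1/2$ to $\rho<1$. The complete proof is in Appendix A.1.

*Proof sketch.* Let $u,v$ minimize the risks under $P,Q$ over a convex class, named so that $\|v-u\|_P\le\|v-u\|_Q$. Put $\varphi=\ell_v-\ell_u-\frac\gamma2|v-u|^2$. Quadratic growth and Cauchy–Schwarz give
$$\gamma\|v-u\|_Q^2\le\mathbb E_P\varphi-\mathbb E_Q\varphi\le M\|v-u\|_Q\sqrt{\chi^2(Q,P)}.$$
On a convex $\mathcal F$ this yields (2), and on $\mathcal M$ it shows that $T$ is $\rho$-Lipschitz. In part (b), $f_{t+1}$ is a projection of $T(f_t)$ onto $\mathcal F$, so it lies within $\sqrt{C/c}\,\kappa$ of $T(f_t)$. The triangle inequality gives (3).

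## 3 CONSEQUENCES FOR THE RIR PROCEDURE

MMG illustrate their theorem with the *Resample-if-Rejected* (RIR) procedure. Predictions and labels lie in $[0,1-\delta]$, where $0<\delta<1$. An instance drawn from the base distribution is replaced by a fresh draw with probability $f(x)+\delta$. Relative to the base distribution, $\mathcal D(f)$ therefore has density
$$1-f(x)+\mathbb E f\in[\delta,2-\delta].$$

It follows that $\chi^2(\mathcal D(f'),\mathcal D(f))\le\operatorname{Var}(f-f')/\delta$. We may thus take $\epsilon=C=1/\delta$, $c=1/(2-\delta)$ and, for squared loss, $M=1-\delta$. Then $\rho=(1-\delta)/\delta$, so (3) contracts for $\delta>1/2$, whereas (1) requires $\delta>2/3$.

The proof gives more in this example. Resampling whole instances preserves the law of $Y$ given $X$, so $T$ is constant and equal to $f^*$. Inequality (8) below then gives $\|f_t-f^*\|\le\sqrt{(2-\delta)/\delta}\,\kappa$ for every $t\ge1$ and every $\delta\in(0,1)$.

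## 4 DISCUSSION AND FUTURE WORK

The gradient enters the proof only through (A3) and (A4). Any subgradient satisfying those inequalities works equally well, so part (a) also holds for non-differentiable losses.

Part (b) uses the squared loss to identify retraining with a projection and to bound a conditional variance. We do not address which other losses allow the factor $\rho$ on non-convex classes, or the effect of retraining on finite samples.

---

# Supplementary Materials

## A PROOF OF THE MAIN THEOREM

### A.1 Proof of Theorem 2

We use Banach's theorem: a self-map of a nonempty complete metric space with Lipschitz constant less than $1$ has exactly one fixed point.

In the setting of part (b), (A4) says that $|g(x)-y|\le M$ for $g\in\mathcal F$. The labels are therefore bounded, and $T(f)$ is a bounded member of $\mathcal M$ for every $f\in\mathcal M$. Under $P=\mathcal D(f)$, the residual $Y-T(f)(X)$ has conditional mean zero given $X$. Expanding the square gives
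$$R_P(h)=R_P(T(f))+\tfrac12\|h-T(f)\|_P^2\qquad(h\in\mathcal M). \tag{4}$$

**Lemma 1.** *In the setting of (a), $G$ is $\rho$-Lipschitz on $\mathcal F$. In the setting of (b), $T$ is $\rho$-Lipschitz on $\mathcal M$.*

*Proof.* Let $P=\mathcal D(f)$ and $Q=\mathcal D(f')$, with densities $p,q$. Let $u,v$ be the corresponding minimizers, namely $G(f),G(f')$ in case (a) and $T(f),T(f')$ in case (b). Put
$$w=v-u,\qquad\varphi=\ell_v-\ell_u-\tfrac\gamma2|w|^2.$$
Exchanging $f$ and $f'$ if necessary, assume $\|w\|_P\le\|w\|_Q$. We claim that
$$R_P(v)-R_P(u)\ge\tfrac\gamma2\|w\|_P^2,\qquad R_Q(u)-R_Q(v)\ge\tfrac\gamma2\|w\|_Q^2, \tag{5}$$
$$\|\varphi\|_P\le M\|w\|_P. \tag{6}$$

*Case (a).* For $0<s<1$, let $h=(1-s)u+sv\in\mathcal F$. Apply (A3) from $h$ to $u$ and from $h$ to $v$, and average with weights $1-s$ and $s$. The gradient terms cancel, so
$$R_P(u)\le R_P(h)\le(1-s)R_P(u)+sR_P(v)-\tfrac\gamma2s(1-s)\|w\|_P^2.$$
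Subtract $R_P(u)$, divide by $s$, and let $s\downarrow0$. This gives the first half of (5), and the second half is symmetric. By (A3),
$$\langle\nabla\ell_u,w\rangle\le\varphi\le\ell_v-\ell_u\le\langle\nabla\ell_v,w\rangle.$$
Hence $|\varphi|\le M|w|$ by (A4), which gives (6).

*Case (b).* By (4), both halves of (5) are equalities. Here $\varphi=\langle w,u-y\rangle$. A conditional mean minimizes conditional squared error, so for any $g\in\mathcal F$,
$$\mathbb E_P\big[|u(X)-Y|^2\mid X\big]\le\mathbb E_P\big[|g(X)-Y|^2\mid X\big]\le M^2.$$
Multiplying by $|w(X)|^2$ and integrating gives (6).

*Conclusion.* The inequalities (5) say that $\mathbb E_P\varphi\ge0$ and $\mathbb E_Q\varphi\le-\gamma\|w\|_Q^2$. By Cauchy–Schwarz, (6), the ordering of the two norms, and (A1),
$$\gamma\|w\|_Q^2\le\int\varphi\,(p-q)\le\|\varphi\|_P\sqrt{\chi^2(Q,P)}\le M\|w\|_Q\sqrt\epsilon\,\|f-f'\|. \tag{7}$$
Thus $\|w\|_Q\le(M\sqrt\epsilon/\gamma)\|f-f'\|$, and (A2) gives $\|w\|\le\rho\|f-f'\|$. ∎

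#### A.1.1 part (a)

Inequality (2) is Lemma 1. The lemma allows any choice of minimizers, so taking $f=f'$ shows that the minimizer is unique. Predictors at distance zero induce the same distribution by (A1). The stable classifiers are therefore exactly the fixed points of $G$.

If $\rho<1$, extend $G$ by continuity to the closure of $\mathcal F$, which is complete. Banach's theorem gives a unique fixed point $f_{\rm PS}$ there, and iterating (2) gives the rate. Any stable classifier must equal $f_{\rm PS}$, and $f_{\rm PS}$ is stable whenever it lies in $\mathcal F$. ∎

#### A.1.2 part (b)

By (4), (A2) and (A2′), the stable classifiers over $\mathcal M$ are exactly the fixed points of $T$. The map $T$ sends $\mathcal M$ into the complete space $\mathcal M\cap L^2$. For $\rho<1$, Lemma 1 and Banach's theorem therefore give exactly one stable classifier.

Now let $\rho$ be arbitrary. Put $P=\mathcal D(f_t)$ and $m=T(f_t)$, and choose $g\in\mathcal F$ with $\|g-m\|\le\kappa$. By (4), $f_{t+1}$ is a nearest point of $\mathcal F$ to $m$ in $\|\cdot\|_P$. Using (A2) and then (A2′),
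$$\|f_{t+1}-m\|\le\sqrt C\,\|f_{t+1}-m\|_P\le\sqrt C\,\|g-m\|_P\le\sqrt{C/c}\,\kappa. \tag{8}$$
For any stable $f^*=T(f^*)$, Lemma 1 now gives
$$\|f_{t+1}-f^*\|\le\|T(f_t)-T(f^*)\|+\|f_{t+1}-m\|\le\rho\|f_t-f^*\|+\sqrt{C/c}\,\kappa.$$
This is (3). For $\rho<1$, iterating it and summing the geometric series gives the final bound. ∎
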